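# Local and Global Inference for Nonparanormal Graphical Models without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing edge tests and confidence subgraphs for high dimensional nonparanormal graphical models assume sparsity. For a general graph with $d$ nodes and $n$ observations, their conditions require $d\log d=o(\sqrt n)$. With Gaussian data, in contrast, Fisher's partial correlation test is exact for every graph and every $d<n$. We ask whether the unknown marginal transformations force this gap, and show that they do not. Assuming only bounded eigenvalues, we prove that partial correlations of normal scores asymptotically follow Fisher's finite sample distribution. This holds under the null and under alternatives, uniformly over $3\le d\le n-1$, and therefore even with one residual degree of freedom. The resulting confidence subgraph is asymptotically valid uniformly over $d\le n-25$. When $d/n$ is bounded away from one, all the estimates agree with those computed from the latent Gaussian sample to within $O(\log^4 n/n)$. The choice of rank statistic matters: the corresponding test based on Kendall's tau can have type I error tending to one when $d\gg\sqrt n$.

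## 1 Introduction

An undirected graphical model records the conditional independence relations among the coordinates of a random vector $X\in\mathbb R^d$. For a Gaussian vector with covariance $\Sigma$, the edges are the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$. There are two theories of inference on these edges from $n$ observations. The first allows $d\gg n$ and requires the maximum degree $s$ to satisfy $s\log d=o(\sqrt n)$ (Ren et al., 2015). The second requires $d<n$ and allows any graph. It rests on the exact law of the sample partial correlation (Fisher, 1924), and it yields confidence subgraphs through multiple testing (Drton and Perlman, 2007).

The nonparanormal model (Liu et al., 2009) assumes only that $X$ becomes Gaussian after unknown increasing transformations of its coordinates. Gu, Cao, Ning and Liu (2015) extended the first theory to this model, using a pseudo likelihood built from Kendall's tau. They set aside the plug-in of estimated transformations as suboptimal, and they observed that the regression residuals used by Gaussian methods are unavailable. For a general graph, their scaling condition becomes $d\log d=o(\sqrt n)$.

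This leaves a natural question. *Does the second theory survive unknown transformations, or does estimating $d$ nuisance functions make sparsity necessary well before $d$ reaches $n$?* There is reason to doubt that it survives. Replacing a Gaussian data column by its normal scores moves it by a distance that does not tend to zero. At $d=n-1$, the smallest singular value of the centered data matrix is of order $n^{-1/2}$, so the inverse cannot be treated by a perturbation expansion.

We show that Fisher's theory nevertheless survives. Our contributions are as follows.

First, for local inference, the $t$-test with $n-d$ degrees of freedom applied to normal scores has asymptotically correct size, uniformly over $d\le n-1$. Its entire power function approaches that of the Gaussian test applied to the latent data. The associated confidence intervals are valid in the same range, which is the full range in which the statistic is defined.

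Second, for global inference, the $p$-values have small relative error at levels of order $d^{-2}$. This gives simultaneous confidence intervals and a confidence subgraph for all $d\le n-25$, with no tuning parameter or bootstrap.

Third, the Kendall's tau pseudo likelihood behaves differently. Its maximizer can have a bias of order $d/n$ at a missing edge, even in a graph with only two edges.

### 1.1 Further Comparison with Related Work

The closest results are those of Gu et al. (2015) and Barber and Kolar (2018). Besides sparsity, the former assume bounded $\ell_1$ norms for $\Sigma$ and $\Theta$ and a nondegenerate Hájek projection. The latter treat the larger transelliptical family and need only two approximately sparse columns, again at the scale $s\log d=o(\sqrt n)$. Chang et al. (2025) test conditional independence after coordinatewise Gaussianization, using regressions that must be estimated consistently. When $d\asymp n$, the least squares coefficients underlying our statistic are inconsistent. For nonparanormal models with unrestricted graphs, we enlarge the range of these methods from $d\log d=o(\sqrt n)$ to $d\le n-1$.

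Normal scores are efficient in fixed dimension (Klaassen and Wellner, 1997; Segers et al., 2014). Their high dimensional estimation properties are studied by Mai et al. (2023), Karamikabir and Arashi (2026), and the preprint arXiv:2612.30003. Estimation bounds of that kind do not determine the distribution of an entry of the inverse.

Wasserman et al. (2014) construct confidence subgraphs without sparsity in slowly growing dimension. Their targets are the partial correlations of the observed variables, which need not encode the nonparanormal graph. Lin et al. (2026) allow dense Gaussian models with $d>n$, under alignment and effective dimension conditions.

Our main external tool is a Brascamp–Lieb inequality on the rotation group, due to Barthe et al. (2011) and extending Carlen et al. (2004). We also borrow three devices: splitting off independent Gaussian noise (as in Barber and Kolar, 2018), bounding eigenvector mass by a resolvent (Erdős et al., 2009), and proving invertibility one column at a time (Komlós, 1967).

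### 1.2 Organization of the Paper

Section 2 describes the model, Section 3 the procedures, and Section 4 their theory. Section 5 concludes. Appendix A proves the main results from auxiliary lemmas, which are proved in Appendix B.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[d]=\{1,\dots,d\}$. For a data matrix $Z$, $Z_l$ is its $l$-th column and $Z_S$ consists of the columns in $S$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $L=\log n$. For a positive definite $2\times2$ matrix $A$, put
$$z(A)=\operatorname{artanh}\big(A_{12}/\sqrt{A_{11}A_{22}}\big).$$
Constants $C$ may change between occurrences and depend only on the constant $\nu$ in Assumption 4.1. All bounds are asserted for $n\ge n_0(\nu)$.

## 2 Nonparanormal Graphical Models

We observe $n$ independent copies of $X$, where
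$$\big(f_1(X_1),\dots,f_d(X_d)\big)^\top\sim\mathcal N(0,\Sigma).$$
The functions $f_j$ are unknown and strictly increasing, and $\Sigma$ is a correlation matrix with inverse $\Theta$. The conditional independence graph $G^*$ joins $j$ and $k$ exactly when the latent partial correlation
$$\rho_{jk}=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$$
is nonzero.

Let $R_{ij}$ be the rank of observation $i$ in coordinate $j$. The normal scores are $\widehat Z_{ij}=\Phi^{-1}(R_{ij}/(n+1))$, and $\widehat\Sigma$ denotes their sample correlation matrix. Its law does not depend on the $f_j$. Since $\widehat\Sigma$ has rank at most $n-1$, we consider $3\le d\le n-1$.

## 3 Inference for Nonparanormal Graphical Models

The procedures below are the classical Gaussian ones, applied to normal scores.

### 3.1 Local Graph Inference: A Partial Correlation Test

Let $\widehat\Theta=\widehat\Sigma^{-1}$, and define
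$$\widehat\rho_{jk}=-\widehat\Theta_{jk}\big/\sqrt{\widehat\Theta_{jj}\widehat\Theta_{kk}},\qquad \widehat z_{jk}=\operatorname{artanh}\widehat\rho_{jk}.$$
If $\widehat\Sigma$ is singular, set both to zero. We reject $H_0:\Theta_{jk}=0$ when
$$\sqrt{n-d}\,\frac{|\widehat\rho_{jk}|}{\sqrt{1-\widehat\rho_{jk}^2}}\ \ge\ t_{n-d,\,1-\alpha/2},\tag{3.1}$$
where the right side is a Student quantile.

For comparison, let $\rho^{\rm or}_{jk}$ be the usual sample partial correlation of the latent Gaussian data. The *oracle test* uses $\rho^{\rm or}_{jk}$ in (3.1).

### 3.2 Local Graph Inference: Confidence Interval

Put $m=n-d+1$. Suppose $A$ is a $2\times2$ Wishart matrix with $m$ degrees of freedom whose scale matrix has correlation $\rho$. By the Bartlett decomposition, $z(A)$ has distribution function
$$F_\rho(x)=\mathbb E\,\Phi\Big(\chi_{m-1}\sinh x-\frac{\rho}{\sqrt{1-\rho^2}}\,\chi_m\Big),\tag{3.2}$$
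where the two chi variables are independent. Fisher's theorem states that $\operatorname{artanh}\rho^{\rm or}_{jk}$ has distribution function $F_{\rho_{jk}}$.

Let $p_\rho(x)=2\min\{F_\rho(x),1-F_\rho(x)\}$, so that (3.1) is the event $p_0(\widehat z_{jk})\le\alpha$. Our confidence set is
$$\mathcal I_{jk}(\alpha)=\{\rho\in(-1,1):p_\rho(\widehat z_{jk})>\alpha\}.$$
It is an interval because $F_\rho(x)$ decreases in $\rho$.

### 3.3 Global Graph Inference: Confidence Subgraph

Let $\alpha'=\alpha/\binom d2$. The simultaneous intervals are $\mathcal I_{jk}(\alpha')$ for $j<k$. The confidence subgraph $\widehat G$ joins $j$ and $k$ when $0\notin\mathcal I_{jk}(\alpha')$.

## 4 Theory of Local and Global Inference

### 4.1 A Wishart Representation

We make one assumption. It is the eigenvalue condition of Gu et al. (2015), and it places no restriction on the graph.

**Assumption 4.1.** For a constant $\nu>1$, all eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$.

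The procedures do not use $\nu$. Our error bounds involve
$$\varepsilon_n=\frac{\log^4n}{\sqrt{n-d+\sqrt n}}\ \le\ \frac{\log^4 n}{n^{1/4}}.$$

**Theorem 4.2.** Suppose Assumption 4.1 holds and $3\le d\le n-1$. For every pair $J=\{j,k\}$ there is a $2\times2$ Wishart matrix $W$, with $m$ degrees of freedom and identity scale, with the following property. With probability at least
$$1-Cn^{-4}-\big(Cn^{-1/4}\log^2n\big)^{n-d},$$
the matrix $\widehat\Sigma$ is invertible and
$$\widehat z_{jk}=z\big(\Theta_{JJ}^{-1/2}(W+\Delta)\Theta_{JJ}^{-1/2}\big)$$
for a symmetric matrix $\Delta$ with $\|\Delta\|\le C\sqrt m\,\varepsilon_n$.

The fluctuations of $W$ have order $\sqrt m$, so $\Delta$ is negligible for every $m\ge2$.

The matrix $W$ differs from the oracle's Wishart matrix. We obtain it by projecting the *true* regression errors of coordinates $j$ and $k$ away from the *normal scores* of the other coordinates. Those scores are independent of the errors, so the Wishart law is exact. The main work is to show that the distortion caused by ranking has almost no component in the residual space, although both are determined by the same data.

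### 4.2 Asymptotic Distribution Under the Null and Alternative Hypotheses

Put $\bar\varepsilon_n=\varepsilon_n^{(n-d)/(n-d+2)}$. We always have $\bar\varepsilon_n\le\varepsilon_n^{1/3}\to0$, and $\bar\varepsilon_n\le C\varepsilon_n$ when $n-d\ge\log n$.

**Theorem 4.3.** Under the conditions of Theorem 4.2, for every $j\neq k$,
$$\sup_{x\in\mathbb R}\big|\mathbb P(\widehat z_{jk}\le x)-F_{\rho_{jk}}(x)\big|\le C\bar\varepsilon_n.$$

Acceptance by the test and coverage by the interval are both events that $\widehat z_{jk}$ lies in a deterministic interval. Hence the following corollary is immediate.

**Corollary 4.4.** Under the same conditions, for every $\alpha\in(0,1)$, the rejection probabilities of (3.1) and of the oracle test differ by at most $C\bar\varepsilon_n$, whatever the value of $\rho_{jk}$. In particular, the type I error is within $C\bar\varepsilon_n$ of $\alpha$. Moreover,
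$$\big|\mathbb P\big(\rho_{jk}\in\mathcal I_{jk}(\alpha)\big)-(1-\alpha)\big|\le C\bar\varepsilon_n.$$

**Remark 4.5.** The oracle test is uniformly most powerful unbiased in the Gaussian model with unknown mean and covariance (Koldanov et al., 2017). Thus (3.1) asymptotically attains the power envelope of unbiased tests for a statistician who knows every $f_j$ up to location and scale.

### 4.3 Theoretical Property of Confidence Subgraph

An additive error bound is insufficient for $\binom d2$ simultaneous tests. The next theorem controls the relative error. Put $u_n=n^{6/(n-d)}\varepsilon_n\log n$. For $d\le n-25$, we have $u_n\le n^{-1/100}\log^5n\to0$.

**Theorem 4.6.** Suppose Assumption 4.1 holds and $3\le d\le n-25$. For all $j\ne k$ and $t\in[0,1]$,
$$\big|\mathbb P\big(p_{\rho_{jk}}(\widehat z_{jk})\le t\big)-t\big|\le C(u_nt+n^{-3}).\tag{4.1}$$
Consequently,
$$\mathbb P(\widehat G\subseteq G^*)\ \ge\ \mathbb P\big(\rho_{jk}\in\mathcal I_{jk}(\alpha')\text{ for all }j<k\big)\ \ge\ 1-\alpha-Cu_n.$$

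If $d\le\gamma n$ for a fixed $\gamma<1$, then $u_n=O(n^{-1/2}\log^5n)$. Away from the boundary $d=n$, the estimates are also close to the oracle's on the same sample.

**Theorem 4.7.** Suppose Assumption 4.1 holds and $3\le d\le n-\sqrt n$. With probability at least $1-Cn^{-4}$,
$$\max_{j<k}|\widehat\rho_{jk}-\rho^{\rm or}_{jk}|\le C\,\frac{\sqrt n\,\log^4n}{(n-d)^{3/2}}.$$

For $d\le\gamma n$, this bound is $O(\log^4n/n)$, whereas the sampling error of a single entry has order $n^{-1/2}$.

### 4.4 Comparison with the Kendall's Tau Pseudo Likelihood

Let $\widehat\tau_{jk}$ be Kendall's tau and $\widehat\Sigma^\tau_{jk}=\sin(\pi\widehat\tau_{jk}/2)$. Gu et al. (2015) use the pseudo log-likelihood $\log\det\Theta-\operatorname{tr}(\widehat\Sigma^\tau\Theta)$. When $\widehat\Sigma^\tau$ is positive definite, the maximizer is $(\widehat\Sigma^\tau)^{-1}$. Denote its partial correlations by $\widehat\rho^{\,\tau}_{jk}$.

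**Proposition 4.8.** Fix $a\in(0,1)$. Let $\Sigma_{13}=\Sigma_{23}=a$ and $\Sigma_{12}=a^2$, and let all other pairs be uncorrelated, so that $\rho_{12}=0$. If $d\to\infty$ and $d\log d=o(n)$, then
$$\widehat\rho^{\,\tau}_{12}=-\big(b(a)+o_{\mathbb P}(1)\big)\frac dn+O_{\mathbb P}(n^{-1/2})$$
for a constant $b(a)>0$. If also $d/\sqrt n\to\infty$, any test that rejects when $|\widehat\rho^{\,\tau}_{12}|$ exceeds a threshold of order $O_{\mathbb P}(n^{-1/2})$ has type I error tending to one.

Proposition 4.8 concerns the unpenalized maximizer. It does not contradict the guarantees of Gu et al. (2015), which start from a sparse estimator.

## 5 Conclusions

Under bounded eigenvalues, unknown marginal transformations asymptotically affect neither the size nor the power of Fisher's edge test, in any dimension where that test exists. Simultaneous inference remains valid in all these dimensions except possibly the last 24, which our proof does not cover.

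We have not optimized the error rates, and we report no simulations. For $d\ge n$, the results apply to any preselected set of at most $n-1$ variables (at most $n-25$ for simultaneous inference), but not to the full graph.

## A Proof of Results in Section 4

For nonnegative random variables, $U\lesssim U'$ means the following: for every $r>0$ there is $C_r=C(r,\nu)$ such that $\mathbb P(U>C_rU')\le n^{-r}$ for $n\ge n_0(r,\nu)$. Such bounds may be added, multiplied, and combined over polynomially many indices. We often use the standard bound $\|A\xi\|_F\lesssim\sqrt L\,\|A\|_F$, valid when $\xi$ is a standard Gaussian matrix with at most two columns that is independent of $A$.

Subtract from each latent data column its sample mean, which leaves the ranks unchanged. Put $N=n-1$, and identify $\mathbf 1^\perp\subset\mathbb R^n$ isometrically with $\mathbb R^N$. The centered latent data become an $N\times d$ matrix $Z$ with independent $\mathcal N(0,\Sigma)$ rows. The normal score columns also lie in $\mathbf 1^\perp$.

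### A.1 Proof of Theorem 4.2

We first state six lemmas, proved in Appendix B. They hold under Assumption 4.1 for all $2\le d\le N$. The first contains every property of ranks that we need.

**Lemma A.1.** There are an absolute constant $C_0$ and a measurable map $h:\mathbb R^N\to\mathbb R^N$ such that, with $\delta=C_0\sqrt L$,
$$h(-x)=-h(x),\qquad\langle h(x),x\rangle=0,\qquad\|h(x)\|\le\delta.$$
For $g\sim\mathcal N(0,I_N)$, we have $\mathbb E\,h(g)h(g)^\top\preceq\delta^2I/N$. With probability at least $1-n^{-5}$, the vector $g+h(g)$ is a positive multiple of the normal score vector of $g$.

Define $D=(h(Z_1),\dots,h(Z_d))$ and $\widetilde Z=Z+D$. Rescaling columns by positive numbers changes neither their linear independence nor their partial correlations. Outside an event of probability $n^{-4}$, we may therefore replace $\widehat Z$ by $\widetilde Z$.

The next two lemmas show that the distortion $D$ does not align with directions determined by the Gaussian data.

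**Lemma A.2.** Let $K=K(Z)$ be positive semidefinite, with $K(UZ)=UK(Z)U^\top$ for every orthogonal $U$. Then $D_l^\top KD_l\lesssim L^2\operatorname{tr}(K)/n$ for each $l$.

**Lemma A.3.** Let $K=(I+Z\Theta Z^\top/\eta)^{-1}$ with $\eta>0$ deterministic. For each deterministic $b\in\mathbb R^d$,
$$(Db)^\top K(Db)\lesssim L^3\|b\|^2\operatorname{tr}(K)/n.$$

The triangle inequality and Lemma A.2 would give a bound involving $\|b\|_1^2$. The Euclidean norm in Lemma A.3 is what allows dense graphs.

**Lemma A.4.** We have $\|D\|\lesssim L$.

**Lemma A.5.** Let $\Gamma$ be an $N\times p$ standard Gaussian matrix with $p\le N$.

(a) If $N-p\ge\sqrt n$, then $\operatorname{tr}(\Gamma^\top\Gamma)^{-1}\lesssim n/(N-p)$.

(b) If $\eta\ge1$, then $\operatorname{tr}(I+\Gamma\Gamma^\top/\eta)^{-1}\lesssim N-p+\sqrt{n\eta}$.

Now let $J\subseteq[d]$ have one or two elements, and put $S=[d]\setminus J$ and $m=N-|S|$. For a pair, this agrees with $m=n-d+1$. Define
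$$B=\Theta_{[d],J}\,\Theta_{JJ}^{-1/2},\qquad \xi=ZB.$$
We have $B^\top\Sigma B=I$, and the rows of $\Sigma B$ indexed by $S$ vanish. Hence $\|B\|^2\le\nu$, and $\xi$ is standard Gaussian and independent of $Z_S$. Block inversion gives
$$Z\Theta Z^\top=Z_S\Sigma_{SS}^{-1}Z_S^\top+\xi\xi^\top.\tag{A.1}$$

Let $\Pi$ be an orthogonal projection of rank exactly $m$ with $\Pi\widetilde Z_S=0$, chosen as a measurable function of $Z_S$. It is unique when $\widetilde Z_S$ has full column rank. It is independent of $\xi$, and
$$Z_S^\top\Pi=-D_S^\top\Pi,\qquad \Pi\widetilde Z_J\Theta_{JJ}^{1/2}=\Pi\widetilde ZB=\Pi(\xi+DB).\tag{A.2}$$

**Lemma A.6.** For each deterministic $b\in\mathbb R^d$ and each $l\in[d]$,
$$\|\Pi Db\|^2\lesssim L^4\sqrt{m/n}\,\|b\|^2,\qquad \|\Pi D_l\|^2\lesssim L^3(m+\sqrt n)/n.$$

*Proof of Theorem 4.2.* We begin with invertibility. Fix $2\le l\le d$, and apply the preceding construction to the first $l$ variables, with $J=\{l\}$. Their correlation matrix satisfies Assumption 4.1, and $\Pi$ has rank $n-l$.

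If $\widetilde Z_l$ lies in the span of the preceding columns, (A.2) gives $\|\Pi\xi\|=\|\Pi DB\|$. We use Lemma A.6 and the Chernoff bound
$$\mathbb P(\chi_q^2\le xq)\le(ex)^{q/2}.\tag{A.3}$$
They show that this event has probability at most
$$n^{-5}+\mathbb P\Big(\chi^2_{n-l}\le CL^4\sqrt{(n-l)/n}\Big)\le n^{-5}+(CL^2n^{-1/4})^{n-l}.$$
Summing over $l$ shows that $\widetilde Z$ has full column rank with the stated probability.

Now take $J=\{j,k\}$ in the full model. When $\widetilde Z$ has full column rank, block inversion gives $\widehat z_{jk}=z(\widetilde Z_J^\top\Pi\widetilde Z_J)$. By (A.2), the required representation holds with
$$W=\xi^\top\Pi\xi,\qquad \Delta=\xi^\top\Pi DB+(DB)^\top\Pi\xi+(DB)^\top\Pi DB.$$
Conditionally on $Z_S$, the matrix $W$ has the stated Wishart law. Writing $B_S$ for the rows of $B$ indexed by $S$, we have
$$\|\Delta\|\le\underbrace{\|\Pi DB\|^2}_{\rm(i)}+2\underbrace{\|\xi^\top\Pi D_SB_S\|}_{\rm(ii)}+C\max_{l\in J}\underbrace{\|D_l^\top\Pi\xi\|}_{\rm(iii)}.$$
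Put $\omega=\min\{1,\sqrt m\,n^{-1/4}\}$. Then $(m/n)^{1/4}\le\omega$ and $L^4\omega\le C\sqrt m\,\varepsilon_n$. It suffices to bound each term by $L^4\omega$.

**Bounding term (i):** Lemma A.6, applied to the columns of $B$, gives ${\rm(i)}\lesssim L^4\sqrt{m/n}\le L^4\omega$.

**Bounding term (ii):** The matrix $\Pi D_SB_S$ is a function of $Z_S$, so it is independent of $\xi$. Applying Lemma A.6 to the columns of $B_S$, padded with zeros, gives
$${\rm(ii)}\lesssim\sqrt L\,\|\Pi D_SB_S\|_F\lesssim L^{5/2}(m/n)^{1/4}\le L^{5/2}\omega.$$

**Bounding term (iii):** Here $D_l$ depends on $\xi$. If $m\le\sqrt n$, the second bound in Lemma A.6 gives
$${\rm(iii)}\le\|\Pi D_l\|\,\|\Pi\xi\|\lesssim L^{3/2}n^{-1/4}\sqrt{mL}=L^2\omega.$$

Suppose instead that $m>\sqrt n$, so $\omega=1$. Let $Z_S^+=(Z_S^\top Z_S)^{-1}Z_S^\top$ and $P=I-Z_SZ_S^+$. Lemma A.5(a) gives $\|Z_S^+\|_F^2\lesssim n/m$, and (A.2) gives
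$$(I-P)\Pi=-(Z_S^+)^\top D_S^\top\Pi.$$
Both $P$ and $\Pi$ have rank $m$. Therefore, by Lemma A.4,
$$\|P(I-\Pi)\|_F^2=m-\operatorname{tr}(P\Pi)=\|(I-P)\Pi\|_F^2\lesssim L^2n/m.\tag{A.4}$$

Decompose $\Pi=P-P(I-\Pi)+(I-P)\Pi$. Apply Lemma A.2 with $K=P\xi\xi^\top P$, with $K=P$, and with $K=(Z_S^+)^\top Z_S^+$, respectively. We obtain
$$\begin{aligned}
\|D_l^\top P\xi\|&\lesssim Ln^{-1/2}\|P\xi\|_F\lesssim L^{3/2},\\
\|D_l^\top P(I-\Pi)\xi\|&\le\|PD_l\|\,\|P(I-\Pi)\xi\|\lesssim L\sqrt{m/n}\cdot L^{3/2}\sqrt{n/m}=L^{5/2},\\
\|D_l^\top(I-P)\Pi\xi\|&\le\|Z_S^+D_l\|\,\|D\|\,\|\Pi\xi\|\lesssim Lm^{-1/2}\cdot L\cdot\sqrt{mL}=L^{5/2}.
\end{aligned}$$
The second line uses (A.4) and the independence of $\xi$ from $(P,\Pi)$. Thus ${\rm(iii)}\lesssim L^{5/2}\omega$ in both cases. □

### A.2 Proof of Theorem 4.3

We need three facts about Fisher's statistic, proved in Appendix B.7.

**Lemma A.7.** Let $W$ be as in Theorem 4.2, and let $\rho=\rho_{jk}$.

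(a) For $y\in(0,1]$, $\ \mathbb P\big(\lambda_{\min}(W)\le ym/(4e)\big)\le2y^{(m-1)/2}$.

(b) If $T$ is positive definite, and $\Delta$ is symmetric with $\|\Delta\|\le\lambda_{\min}(W)/2$, then
$$|z(T(W+\Delta)T)-z(TWT)|\le2\|\Delta\|/\lambda_{\min}(W).$$

(c) We have $F_\rho'\le C\sqrt m$, and $x\mapsto\log(p_\rho(x)+2n^{-4})$ is $C\sqrt m\,L$-Lipschitz.

*Proof of Theorem 4.3.* Put $z^\circ=z(\Theta_{JJ}^{-1/2}W\Theta_{JJ}^{-1/2})$. The matrix $\Theta_{JJ}^{-1}$ has correlation $\rho_{jk}$, so $z^\circ$ has distribution function $F_{\rho_{jk}}$.

Let $y\in(0,1]$ be such that $\varepsilon_n/y$ is below a sufficiently small constant. By Lemma A.7(a) and (b),
$$|\widehat z_{jk}-z^\circ|\le\frac{C\varepsilon_n}{y\sqrt m}\tag{A.5}$$
outside the exceptional event of Theorem 4.2 and a further event of probability at most $2y^{(n-d)/2}$. The first event has probability at most $C\varepsilon_n$, as one sees by treating $n-d\le\sqrt n$ and $n-d>\sqrt n$ separately.

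By the density bound in Lemma A.7(c), the Kolmogorov distance is at most $C\varepsilon_n/y+2y^{(n-d)/2}$. Choose $y=\varepsilon_n^{2/(n-d+2)}$, for which $\varepsilon_n/y=y^{(n-d)/2}=\bar\varepsilon_n$. □

### A.3 Proof of Theorem 4.6

Take $y=n^{-6/(n-d)}$. Since $n-d\ge25$, we have $\varepsilon_n/y\le u_n\to0$, and (A.5) holds with probability at least $1-Cn^{-3}$.

The variable $U=p_{\rho_{jk}}(z^\circ)$ is uniform on $[0,1]$. On the event (A.5), Lemma A.7(c) gives
$$e^{-Cu_n}\le\frac{p_{\rho_{jk}}(\widehat z_{jk})+2n^{-4}}{U+2n^{-4}}\le e^{Cu_n}.$$
Hence the probability in (4.1) lies between $e^{-Cu_n}t-Cn^{-3}$ and $e^{Cu_n}t+Cn^{-3}$. This proves (4.1).

Taking $t=\alpha'$ and summing over pairs proves simultaneous coverage. When all the intervals cover, every edge of $\widehat G$ has $\rho_{jk}\neq0$. □

### A.4 Proof of Theorem 4.7

Fix a pair $J$, and recall $P$ from Appendix A.1. Since $PZ_J\Theta_{JJ}^{1/2}=P\xi$,
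$$\operatorname{artanh}\rho^{\rm or}_{jk}=z\big(\Theta_{JJ}^{-1/2}\,\xi^\top P\xi\,\Theta_{JJ}^{-1/2}\big).$$
The matrix $P-\Pi$ has trace zero and is independent of $\xi$. Also, $\|P-\Pi\|_F^2=2(m-\operatorname{tr}P\Pi)$. The Hanson–Wright inequality and (A.4) give
$$\|\xi^\top P\xi-W\|\lesssim L\|P-\Pi\|_F\lesssim L^2\sqrt{n/m}.$$
Moreover, $\|\Delta\|\lesssim L^4$, and Lemma A.7(a) with $y=1/2$ gives $1/\lambda_{\min}(W)\lesssim1/m$.

Both perturbations of $W$ are $o(m)$ because $m>\sqrt n$. Applying Lemma A.7(b) to each bounds the difference of the two Fisher transforms by $CL^4\sqrt n/m^{3/2}$. A union bound over pairs and the Lipschitz property of $\tanh$ complete the proof. □

### A.5 Proof of Proposition 4.8

Let $A=\{1,2,3\}$ and $S=[d]\setminus A$. Since $\Sigma_{SS}=I$ and $d\log d=o(n)$, the spectral bound for Kendall's tau gives
$$\|\widehat\Sigma^\tau_{SS}-I\|=O_{\mathbb P}\big(\sqrt{d\log d/n}\big)=o_{\mathbb P}(1)$$
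(Wegkamp and Zhao, 2016; Han and Liu, 2017).

Write $s_j^{ii'}=\operatorname{sign}(X_{ij}-X_{i'j})$. For distinct $i,i',i''$, the Gaussian sign formula gives $\mathbb E\,s_j^{ii'}s_k^{ii''}=(2/\pi)\arcsin(\Sigma_{jk}/2)$, which equals $1/3$ when $j=k$. For $j,k\in A$ and $l\in S$, disjoint pairs of observations contribute zero to the following conditional expectation. Hence
$$n\,\mathbb E[\widehat\tau_{jl}\widehat\tau_{kl}\mid Z_A]
=\frac n3\binom n2^{-2}\sum_{i,i',i''\ \rm distinct}s_j^{ii'}s_k^{ii''}+O(n^{-1})
\ \xrightarrow{p}\ \frac8{3\pi}\arcsin\frac{\Sigma_{jk}}2,$$
by the law of large numbers for U-statistics.

Given $Z_A$, the products $\widehat\tau_{jl}\widehat\tau_{kl}$ are independent and identically distributed over $l\in S$. Hoeffding's inequality gives $\mathbb E\widehat\tau_{jl}^4=O(n^{-2})$. Chebyshev's inequality and the bound $|\sin x\sin y-xy|\le x^4+y^4$ therefore yield
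$$\frac nd\,\widehat\Sigma^\tau_{AS}\widehat\Sigma^\tau_{SA}\xrightarrow{p}M,\qquad M_{jk}=\frac{2\pi}3\arcsin\frac{\Sigma_{jk}}2.$$
Since $\widehat\Sigma^\tau_{AA}=\Sigma_{AA}+O_{\mathbb P}(n^{-1/2})$, the Schur complement formula shows that $\widehat\Sigma^\tau$ is positive definite with probability tending to one, and that
$$[(\widehat\Sigma^\tau)^{-1}]_{AA}=\Theta_{AA}+\frac dn\big(\Theta_{AA}M\Theta_{AA}+o_{\mathbb P}(1)\big)+O_{\mathbb P}(n^{-1/2}).$$

The first two columns of $\Theta_{AA}$ are $(1,0,-a)^\top/(1-a^2)$ and $(0,1,-a)^\top/(1-a^2)$. Expand $(2\pi/3)\arcsin(x/2)=\sum_{q\ \rm odd}c_qx^q$, where every $c_q>0$. The asserted expansion holds with
$$b(a)=\frac{M_{12}-2aM_{13}+a^2M_{33}}{1-a^2}=\frac1{1-a^2}\sum_{q\ \rm odd}c_q(a-a^q)^2>0.$$
The claim about tests follows immediately. □

## B Proof of Auxiliary Lemmas in Appendix A

### B.1 Proof of Lemma A.1

We work in $\mathbb R^n$. Let $\psi(x)$ be the normal score vector of $x$, let $a_i=\Phi^{-1}(i/(n+1))$, and let $g_0\sim\mathcal N(0,I_n)$.

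The function $\Phi^{-1}(u)$ is Lipschitz in $\log(u/(1-u))$, because $\Phi(1-\Phi)/\phi$ is bounded. The logit of the $i$-th uniform order statistic is distributed as $\log\gamma_i-\log\gamma'_{n+1-i}$, for independent gamma variables with the indicated shapes. Since $\mathbb E\log^2(\gamma_i/i)\le C/i$,
$$\mathbb E\|\psi(g_0)-g_0\|^2=\sum_{i=1}^n\mathbb E(g_{0,(i)}-a_i)^2\le CL.$$
Sorting is 1-Lipschitz. Gaussian concentration thus gives $\|\psi(g_0)-g_0\|\le C\sqrt L$ with probability at least $1-n^{-6}$. Centering $g_0$ preserves $\psi(g_0)$ and cannot increase this distance.

For $x\in\mathbf 1^\perp$ without ties, Chebyshev's sum inequality gives $\langle\psi(x),x\rangle>0$. Set
$$h_0(x)=\frac{\|x\|^2}{\langle\psi(x),x\rangle}\psi(x)-x.$$
If $\vartheta$ is the angle between $x$ and $\psi(x)$, then $h_0(x)\perp x$, $\|h_0(x)\|=\|x\|\tan\vartheta$, and $\|x\|\sin\vartheta\le\|\psi(x)-x\|$. The centered Gaussian vector $g$ satisfies $\|g\|\ge\sqrt n/2$ outside an exponentially unlikely event. Hence $\|h_0(g)\|\le C_0\sqrt L=\delta$ with probability at least $1-n^{-5}$.

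Let $h=h_0\mathbb 1(\|h_0\|\le\delta)$, with $h=0$ at ties. This map is odd because $a_{n+1-i}=-a_i$. It also commutes with coordinate permutations. Thus $\mathbb E\,h(g)h(g)^\top$ is a multiple of the identity on $\mathbf 1^\perp$, with trace at most $\delta^2$. □

### B.2 Proof of Lemma A.2

Given $Z$, draw $U$ uniformly from the orthogonal maps that fix $Z_l$. The conditional law of $Z$ given $Z_l$ is invariant under these maps. Hence $UZ$ has the same law as $Z$, and it has the same $l$-th column.

It follows that $(D_l^\top KD_l,\operatorname{tr}K)$ has the same law as $(w^\top Kw,\operatorname{tr}K)$, where $w=U^\top D_l$. Since $D_l\perp Z_l$, the vector $w$ is, given $Z$, uniform on a sphere of radius at most $\delta$ in $Z_l^\perp$. Concentration on the sphere gives $\langle v,w\rangle^2\lesssim\delta^2L/n$, simultaneously for all $v$ in an orthonormal eigenbasis of $K$. Multiplying by the eigenvalues and summing proves the lemma. □

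### B.3 Proof of Lemma A.3

We use the following inequality of Barthe et al. (2011), and include its heat flow proof for completeness.

**Lemma B.1.** Let $d\ge2$, and let $\sigma_1,\dots,\sigma_d\in\mathbb R^d$ be unit vectors with $\sum_l\sigma_l\sigma_l^\top\preceq\nu I$. Let $O$ be uniform on $SO(d)$. For positive measurable functions $\varphi_l$ on the sphere, bounded above and away from zero,
$$\mathbb E\prod_l\varphi_l(O\sigma_l)\le\prod_l\big(\mathbb E\,\varphi_l(O\sigma_l)^{2\nu}\big)^{1/(2\nu)}.$$

*Proof.* Equip $SO(d)$ with the Frobenius metric. Let $e^{H_l}$ solve the heat equation with initial value $\varphi_l(O\sigma_l)^{2\nu}$, and put $H=\sum_lH_l/(2\nu)$. Integration by parts gives
$$\frac{d}{dt}\mathbb E\,e^H=\mathbb E\Big[e^H\Big(\frac1{2\nu}\sum_l\|\nabla H_l\|_F^2-\|\nabla H\|_F^2\Big)\Big].$$

Identify tangent vectors with skew-symmetric matrices $A$ through the curves $Oe^{sA}$. The heat flow preserves invariance under right multiplication by rotations fixing $\sigma_l$. Hence $\langle\nabla H_l,A\rangle$ is unchanged when $A$ is replaced by $A\sigma_l\sigma_l^\top+\sigma_l\sigma_l^\top A$. This matrix has squared Frobenius norm $2\|A\sigma_l\|^2$, and these squared norms sum to at most $2\nu\|A\|_F^2$.

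The Cauchy–Schwarz inequality now gives $\|\nabla H\|_F^2\le\sum_l\|\nabla H_l\|_F^2/(2\nu)$. So $\mathbb Ee^H$ is nondecreasing. Its limits as $t\to0$ and $t\to\infty$ are the two sides of the inequality. □

*Proof of Lemma A.3.* Assume $\|b\|=1$. Represent $Z=\Gamma O\Sigma^{1/2}$, where $\Gamma$ is standard Gaussian and $O$ is an independent uniform element of $SO(d)$. The columns $\sigma_l$ of $\Sigma^{1/2}$ satisfy the conditions of Lemma B.1, and $Z_l=\Gamma O\sigma_l$. The matrix $K=(I+\Gamma\Gamma^\top/\eta)^{-1}$ does not depend on $O$.

Fix $r>0$, and set $\kappa^2=C_rL^2\operatorname{tr}(K)/n$. By Lemma A.2, we can choose $C_r$ so that $\max_l\|K^{1/2}D_l\|\le\kappa$ with probability at least $1-n^{-r}$. On this event, $K^{1/2}Db$ equals
$$V=\sum_lb_l\,v(O\sigma_l),\qquad\text{where}\quad v(x)=K^{1/2}h(\Gamma x)\,\mathbb 1\big(\|K^{1/2}h(\Gamma x)\|\le\kappa\big).$$

Condition on $\Gamma$. Let $v_1,\dots,v_d$ be independent copies of $v(x)$, with $x$ uniform on the sphere. They are symmetric because $h$ is odd. Let $g$ be an independent standard Gaussian vector. Then
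$$\begin{aligned}
\mathbb E\,e^{\lambda^2\|V\|^2/2}=\mathbb E_g\mathbb E_O\,e^{\lambda\langle g,V\rangle}
&\le\mathbb E_g\prod_l\big(\mathbb E_{v_l}\cosh(2\nu\lambda b_l\langle g,v_l\rangle)\big)^{1/(2\nu)}\\
&\le\mathbb E\exp\Big(2\nu^2\lambda^2\sum_lb_l^2\langle g,v_l\rangle^2\Big)\\
&\le(1-4\nu^2\lambda^2\kappa^2)^{-1/2}.
\end{aligned}$$
The first inequality is Lemma B.1. The second uses $1\le\cosh x\le e^{x^2/2}$ and $2\nu\ge1$. The third uses Jensen's inequality with weights $b_l^2$, together with $\|v_l\|\le\kappa$.

Taking $\lambda^2=1/(8\nu^2\kappa^2)$ gives $\mathbb P(\|V\|^2>16\nu^2\kappa^2rL)\le\sqrt2\,n^{-r}$. □

### B.4 Proof of Lemma A.4

Write $Z=Y+\nu^{-1/2}\Gamma'$, where $Y=\Gamma(\Sigma-I/\nu)^{1/2}$ and $\Gamma,\Gamma'$ are independent standard Gaussian matrices. For $g\sim\mathcal N(0,I_N)$, abbreviate $h_y=h(y+\nu^{-1/2}g)$, and define
$$\Psi(y)=\mathbb E\,h_yh_y^\top,\qquad Q=\sum_l\Psi(Y_l).$$
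Given $Y$, the matrix $DD^\top$ is a sum of independent positive semidefinite matrices of norm at most $\delta^2$, and it has mean $Q$. The matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbb P(\|D\|^2\ge t\mid Y)\le N(e\|Q\|/t)^{t/\delta^2}\qquad\text{for }t\ge e\|Q\|.$$
Thus $\|D\|^2\lesssim\|Q\|+\delta^2L$, and it remains to bound $\|Q\|$.

Lemma A.1 gives $\|\mathbb EQ\|\le d\delta^2/N\le\delta^2$. Gaussian integration by parts gives $\partial_i\Psi(y)=\sqrt\nu\,\mathbb E[g_ih_yh_y^\top]$. By Bessel's inequality, for every vector $w$,
$$\sum_i\|\partial_i\Psi(y)w\|^2\le\nu\,\mathbb E\|h_yh_y^\top w\|^2\le\nu\delta^2\,w^\top\Psi(y)w.$$
Since $\|\Sigma-I/\nu\|\le\nu$, the chain rule yields
$$\sum_{i,l}(\partial Q/\partial\Gamma_{il})^2\preceq\nu^2\delta^2Q.\tag{B.1}$$

We use two standard inequalities, with independent standard Gaussian multipliers $g_{il}$. The Maurey–Pisier inequality (Pisier, 1986) states that, for $q\ge1$,
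$$\mathbb E\|Q-\mathbb EQ\|^q\le\mathbb E\Big\|\frac\pi2\sum_{i,l} g_{il}\,\frac{\partial Q}{\partial\Gamma_{il}}\Big\|^q.$$
For fixed symmetric $N\times N$ matrices $A_{il}$, the Gaussian series bound (Tropp, 2012) gives
$$\Big(\mathbb E\Big\|\sum g_{il}A_{il}\Big\|^q\Big)^{1/q}\le C\sqrt{q+L}\,\Big\|\sum A_{il}^2\Big\|^{1/2}.$$
Take $q=\lceil L\rceil$ and $x=(\mathbb E\|Q\|^q)^{1/q}$. These inequalities and (B.1) imply $x\le\delta^2+C\delta\sqrt{Lx}$, so $x\le C\delta^2L$. Markov's inequality gives $\|Q\|\lesssim L^2$. □

### B.5 Proof of Lemma A.5

Each diagonal entry of $(\Gamma^\top\Gamma)^{-1}$ is distributed as $1/\chi^2_{N-p+1}$. Part (a) follows from (A.3) with $x=e^{-2}$ and a union bound.

For (b), put $q=\lceil\sqrt{n\eta}\rceil$. If $q\ge p$, the trace is at most $N\le N-p+q$. Otherwise, delete $q$ columns of $\Gamma$ to obtain $\Gamma_0$. Deleting columns can only increase the trace in (b), so it is at most
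$$N-p+q+\eta\operatorname{tr}(\Gamma_0^\top\Gamma_0)^{-1}\lesssim N-p+q+\eta n/q$$
by (a). □

### B.6 Proof of Lemma A.6

For a positive semidefinite matrix $V$, put $K=(I+V/\eta)^{-1}$. Every unit vector $w$ in the range of $\Pi$ satisfies $\langle w,x\rangle^2\le(w^\top K^{-1}w)(x^\top Kx)$. Therefore, for all $x$,
$$\|\Pi x\|^2\le(1+\|\Pi V\Pi\|/\eta)\,x^\top Kx.\tag{B.2}$$

First take $V=Z\Theta Z^\top$ and $\eta=mL^2$. By (A.1), (A.2) and Lemma A.4,
$$\|\Pi V\Pi\|\le\nu\|D\|^2+\|\Pi\xi\|^2\lesssim\eta.$$
Lemma A.5(b) gives $\operatorname{tr}K\lesssim m+L\sqrt{nm}\le2L\sqrt{nm}$. The first claim follows from (B.2) and Lemma A.3.

Next take $V=Z_S\Sigma_{SS}^{-1}Z_S^\top$ and $\eta=L^2$. Now $\|\Pi V\Pi\|\le\nu\|D\|^2\lesssim\eta$, and $\operatorname{tr}K\lesssim m+L\sqrt n$. The second claim follows from (B.2) and Lemma A.2. □

### B.7 Proof of Lemma A.7

(a) We have $1/\lambda_{\min}(W)\le\operatorname{tr}W^{-1}$, and both diagonal entries of $W^{-1}$ are distributed as $1/\chi^2_{m-1}$. Since $m\le2(m-1)$, the probability in question is at most $2\,\mathbb P(\chi^2_{m-1}\le y(m-1)/e)$. Apply (A.3).

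(b) Let $v_\pm=(A_{11}^{-1/2},\pm A_{22}^{-1/2})^\top$. Direct differentiation shows that the derivative of $z$ at $A$, in a symmetric direction $A'$, is
$$\frac12\bigg(\frac{v_+^\top A'v_+}{v_+^\top Av_+}-\frac{v_-^\top A'v_-}{v_-^\top Av_-}\bigg).$$
For $A=T(W+t\Delta)T$ and $A'=T\Delta T$, its absolute value is at most $\|\Delta\|/\lambda_{\min}(W+t\Delta)$. Integrate over $t\in[0,1]$.

(c) Assumption 4.1 bounds $\beta=\rho/\sqrt{1-\rho^2}$ in terms of $\nu$. Put
$$U=\chi_{m-1}\sinh x-\beta\chi_m,\qquad V=\chi_{m-1}+|\beta|\chi_m.$$
Using $\cosh x\le1+|\sinh x|$ in the derivative of (3.2), we obtain
$$F'_\rho(x)=\mathbb E[\chi_{m-1}\cosh x\,\phi(U)]\le\mathbb E[(V+|U|)\phi(U)]\le C\sqrt m.$$

For sufficiently large $C$, the event $\{V>C\sqrt{mL}\}\cup\{|U|>C\sqrt L\}$ contributes at most $n^{-4}$ to the last expectation. This follows from the Gaussian tail of $V$ and the decay of $\phi$. On the complementary event, use the Mills ratio bound $\phi(U)\le(1+|U|)\Phi(-|U|)$. Since $\mathbb E\,\Phi(-|U|)\le p_\rho(x)/2$, we get
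$$|p'_\rho(x)|=2F'_\rho(x)\le C\sqrt m\,L\,\big(p_\rho(x)+2n^{-4}\big)$$
for almost every $x$. This is the claimed Lipschitz bound. □
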